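# Testing Equality in Distribution for Functions That Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Available tests of whether two unknown regression functions are equal in distribution begin by estimating both functions accurately. We show that in high dimensions this step is unnecessary. Consider $p$ covariates that are either Gaussian with unknown mean and covariance, or independent and categorical with unknown margins. Let the regression functions contain arbitrary interactions up to any fixed order $D\ge2$. No estimator of such functions improves on zero in the worst case until the sample size is of order $p^D$. We prove that, for each $\varepsilon$ and all large $p$, order $p^{D/2}/\varepsilon^2$ observations are necessary and sufficient to estimate their joint distribution to Wasserstein accuracy $\varepsilon$, and to test equality in distribution at separation $\varepsilon$. This is the sample size needed just to detect that one function is nonzero. No sparsity is assumed, and the outcome needs only four moments. A polynomial-time procedure uses $p^{D/2}\operatorname{poly}(\log p,1/\varepsilon)$ observations for all $p$ and $\varepsilon$. The main tool is a dimension-free stability theorem for laws of Gaussian polynomials, which avoids their indeterminate moment problem.

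**Keywords:** equality in distribution, conditional average treatment effect, minimax testing, $U$-statistic, Wiener chaos.

## 1 Introduction

Many questions about a regression function concern only its distribution over the population. The amount of treatment effect heterogeneity is one example, and the gain available from individualized treatment is another. Luedtke, van der Laan and Carone (2015) constructed an omnibus test of the hypothesis that two unknown functions have the same distribution. Their statistic converges at a parametric rate even though the functions are estimated more slowly. Their sufficient conditions do, however, require the functions to be estimated with error $o(n^{-1/4})$. We ask whether the functions need to be estimable at all, and how many observations the comparison requires.

Suppose we observe $n$ independent copies of $O=(W,Y)\sim P$, where $Y\in\mathbb R^k$ and $E_P|Y|^4\le1$. The model $\mathscr M$ consists of all such $P$ that satisfy a specified one of the following conditions.

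- **(G)** $W$ is Gaussian in $\mathbb R^p$, with unknown mean and unknown nonsingular covariance.
- **(C)** The $p$ coordinates of $W$ are independent and take values in $\{0,\dots,c_0\}$, with unknown probabilities that are all at least $\pi_0>0$.

Under (G), let $V_D$ be the space of polynomials of degree at most $D$. Under (C), let it be the span of all functions of at most $D$ coordinates. Write $\mu_P(w)\triangleq E_P(Y\mid W=w)$, let $\mu_{P,D}$ be its coordinatewise $L^2(P)$ projection onto $V_D$, and let $\nu_P$ be the law of $\mu_{P,D}(W)$. We denote by $\mathscr M_D$ the submodel in which $\mu_P=\mu_{P,D}$.

When $k=2$, write $\mu_P=(R_P,S_P)$. The null hypothesis is
$$\mathscr H_0:\ R_P(W)\overset d=S_P(W).$$
We measure departures from it by $\Psi(P)$, the 1-Wasserstein distance $d_W$ between these two laws.

The following examples concern a randomized trial with covariates $W$, treatment $A$ and response $U$.

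**Example 1:** Estimating the distribution of the conditional average treatment effect.

**Example 2:** Testing whether $E(U\mid A=1,W)$ and $E(U\mid A=0,W)$ are equal in distribution.

**Example 3:** Estimating the gain from the best treatment rule under every budget constraint.

The dimension of $V_D$ has order $p^D$. Consistent estimation of $\mu_P$ over $\mathscr M_D$ therefore takes $n\gg p^D$, and an $o(n^{-1/4})$ rate takes $n\gg p^{2D}$. We show that the sample size for all three examples is of order $p^{D/2}/\varepsilon^2$. No comparable saving is possible over Hölder classes in fixed dimension. There, even $\int|\mu|$ is as hard to estimate as $\mu$, up to logarithms (Lepski, Nemirovski and Spokoiny, 1999).

The closest earlier work concerns linear regression on $N$ features with known covariance. A signal can be detected, and its variance estimated, from order $\sqrt N$ observations (Ingster, Tsybakov and Verzelen, 2010; Dicker, 2014; Kong and Valiant, 2018). Kong, Valiant and Brunskill (2020) extended this to the optimal policy value for Gaussian features, where the law of the regression function is itself Gaussian.

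Lee et al. (2023) treated bounded regression functions of sub-Gaussian features with known moments. By estimating moments of the regression function, they obtained the optimal value from $2^{O(1/\varepsilon)}\sqrt N$ observations, and they conjectured that the exponential factor is unavoidable. A secondary result below removes that factor when the law of the features is known. Recent nonparametric work on Example 1, such as Munch and Gerds (2026), relies on consistent estimation of the function.

Interactions raise a new difficulty. Polynomial features are not sub-Gaussian, and already the cube of a normal variable is not determined by its moments (Berg, 1988). We work instead with complete contractions of the coefficient tensors. These are the invariants used for tensor detection by Kunisky, Moore and Wein (2024). See also Regts and Schrijver (2016) and, for identification in a fixed dimension, Assaad (2026).

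The idea of splitting a Gaussian polynomial into a structured part and a nearly normal part is taken from De and Servedio (2014) and Herry, Malicet and Poly (2024); see also Jones (2026). We show that noisy contractions identify everything about such a splitting that affects the law, with an error of the optimal order.

Section 2 presents the stability theorem. Section 3 constructs the estimator and the test. Section 4 establishes optimality and gives two extensions. Section 5 returns to the examples, and Section 6 discusses limitations. Appendix A collects standard facts, and Appendix B contains all proofs.

## 2 Properties of Gaussian polynomials

### 2.1 Definitions

We write $|\cdot|$ for the Euclidean norm of any array and $\|\cdot\|_{\rm op}$ for the operator norm. A *system* is a collection $T=(T_{a,j}:1\le a\le k,\ 0\le j\le D)$, where $T_{a,j}$ is a symmetric tensor of order $j$ on $\mathbb R^p$. Let $X\sim N(0,I_p)$, let $H_j$ be the $j$th Hermite tensor, and put $I_j(u)\triangleq\langle u,H_j(X)\rangle$. Every $\mathbb R^k$-valued polynomial of $X$ of degree at most $D$ has the form
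$$f_T\triangleq\Big(\sum_{j=0}^DI_j(T_{a,j})\Big)_{a\le k}.$$
We denote its law by $\nu_T$.

A *diagram* $G$ has finitely many vertices, and $|G|$ denotes their number. Each vertex has a type $(a,j)$ and $j$ numbered legs. Some disjoint pairs of legs are joined by edges, and no edge joins two legs of the same vertex. The remaining legs are *free* and are ordered. A diagram with no free legs is *closed*.

The value $G(T)$ is obtained by placing $T_{a,j}$ at each vertex of type $(a,j)$ and summing over one index per edge. It is a tensor indexed by the free legs. Attaching the vertices one at a time and using the Cauchy–Schwarz inequality gives
$$|G(T)|\le\text{the product of the norms of the tensors at the vertices}.\tag{1}$$
The same bound holds with arbitrary tensors at the vertices.

For a tensor $u$ of order $j$ and $1\le l<j$, let $u^{[l]}$ be its arrangement as a $p^l\times p^{j-l}$ matrix. Set
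$$\mathsf M_{a,j,l}\triangleq T_{a,j}^{[l]}\big(T_{a,j}^{[l]}\big)^\top.$$
For $q\ge1$, the power $\mathsf M_{a,j,l}^q$ is the value of a connected chain with $2q$ vertices and $2l$ free legs.

A *template* $\Theta$ is a connected closed diagram in which one vertex, the slot, has $2l$ legs and carries a label $(a,j,l)$ in place of a type. Let $\Theta[q]$ be the diagram obtained by putting the chain for $\mathsf M_{a,j,l}^q$ in the slot. Enumerate the templates as $\Theta_1,\Theta_2,\dots$. The family $\mathscr G$ consists of

- the one-vertex diagrams $T_{a,0}$;
- the two-vertex diagrams $\langle T_{a,j},T_{b,j}\rangle$ with $j\ge1$;
- the diagrams $\Theta_i[q]$ with $q\ge i$.

All of these are closed and connected. At most $m+Dk^2$ of them have $m$ vertices.

### 2.2 Dimension-free stability

**Theorem 1** (Stability of the law). *There is a constant $C=C(D,k)$ with the following property. For all $B,\eta>0$ there is an integer $m_*=m_*(\eta,B,D,k)$ such that any two systems of norm at most $B$, in any dimensions, that satisfy*
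$$|G(T)-G(T')|\le\eta^{|G|}\quad\text{for all }G\in\mathscr G\text{ with }|G|\le m_*$$
*also satisfy $d_W(\nu_T,\nu_{T'})\le C\eta$.*

It is important that $C$ does not depend on $B$. The proof shows that long chains identify every part of $T$ that is connected to a singular value larger than $\eta$. What remains is asymptotically independent of those parts, and its law is within $O(\eta)$ of a normal law.

## 3 Proposed test: formulation and inference under the null

### 3.1 Estimation of diagrams

We first consider an idealized problem.

- **(Z)** We observe independent and identically distributed random systems $Z_1,\dots,Z_n$ with mean $T$, where $|T|\le B$ and $\operatorname{Cov}(Z_1)\preceq BI$. The order-$D$ part of $Z_1$ has covariance at most $\sigma^2I$.

For instance, if $W$ is standard normal, then $Z_{a,j}=Y_aH_j(W)/j!$ satisfies (Z) and $\nu_T=\nu_P$.

For a closed diagram $G$, let $\hat G_n$ be the average of its value over all assignments of distinct observations to its vertices. This $U$-statistic is unbiased for $G(T)$.

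**Lemma 1** (Variance of a connected diagram). *Suppose that (Z) holds and $n\ge\sigma^2p^{D/2}/\eta^2$. If $G$ is closed and connected with $m$ vertices, then for all $p\ge p_0(G,\eta,B,\sigma,D)$,*
$$E\big[\hat G_n-G(T)\big]^2\le2m\,\eta^{2m}.$$

The sampling error thus has the form tolerated by Theorem 1. We estimate $\nu_T$ by $\nu_{\hat T}$, where
$$\hat T\in\operatorname*{argmin}_{|T'|\le B}\Delta(T'),\qquad\Delta(T')\triangleq\max_{G\in\mathscr G,\ |G|\le\bar m}\big|\hat G_n-G(T')\big|^{1/|G|},\tag{2}$$
and $\bar m$ does not depend on $n$ or $p$. The system $\hat T$ need not be close to $T$. Only the two laws are close.

### 3.2 Estimation of the law

The following theorem is our main result.

**Theorem 2** (Estimation at the detection boundary). *Let $D\ge2$ and $\alpha\in(0,1)$. There is a constant $C=C(D,k,c_0,\pi_0,\alpha)$ such that, for every $\varepsilon\in(0,1/2)$, some estimator $\hat\nu_n$ satisfies*
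$$\sup_{P\in\mathscr M}P^n\{d_W(\hat\nu_n,\nu_P)>\varepsilon\}\le\alpha$$
*in each of the following cases.*

*(a) $n\ge Cp^{D/2}/\varepsilon^2$ and $p\ge p_0(\varepsilon,D,k,c_0,\pi_0,\alpha)$.*

*(b) $n\ge p^{D/2}(\varepsilon^{-1}\log p)^C$ and $p\ge3$. In this case $\hat\nu_n$ is randomized, and a draw from it takes a number of real arithmetic operations polynomial in $n$.*

No additional covariate data are used. The restriction $D\ge2$ is needed under (G). For $D=1$ and unknown covariance, even the variance of the regression function cannot be estimated at this sample size (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

### 3.3 Formulation of test

Let $k=2$. Construct $\hat\nu_n$ with accuracy $\varepsilon/5$, and let $\psi_n$ be the Wasserstein distance between its two margins. To allow for higher-order interactions, suppose that the $L^2(P)$ distances of $R_P$ and $S_P$ from $V_D$ sum to at most a known $e_0\ge0$. In $\mathscr M_D$ we take $e_0=0$. We reject $\mathscr H_0$ when $\psi_n>e_0+\varepsilon/2$.

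**Corollary 1** (Uniform error control). *Suppose either sample size condition of Theorem 2 holds at accuracy $\varepsilon/5$. Then the test has type I error at most $\alpha$ throughout $\mathscr H_0$, and it has power at least $1-\alpha$ whenever $\Psi(P)\ge2e_0+\varepsilon$.*

## 4 Behavior under the alternative and extensions

### 4.1 Optimality

The next result holds even when the law of $W$ is known.

**Theorem 3** (Lower bounds). *Let $D\ge1$. For each $p$, fix any law of $W$ satisfying (G) or (C), and let $p\to\infty$.*

*(a) Let $k=2$ and $\varepsilon\le0.15$. For every test of $\mathscr H_0$ against $\Psi(P)\ge\varepsilon$ in $\mathscr M_D$, the maximal type I and type II errors sum to at least*
$$1-15\,n\varepsilon^2\binom pD^{-1/2}-o(1).$$

*(b) If $n=o(p^D)$, then for every estimator $\hat\mu_n$ and every $c<1$,*
$$\sup_{P\in\mathscr M_D:\ \|\mu_P\|_{2,P}\ge0.1}P^n\big\{\|\hat\mu_n-\mu_P\|_{2,P}\ge c\|\mu_P\|_{2,P}\big\}\to1.$$

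For $D\ge2$, $\alpha<1/2$, each small $\varepsilon$ and all large $p$, the minimax sample size is therefore of order $p^{D/2}/\varepsilon^2$, both for testing $\mathscr H_0$ and for estimating $\nu_P$. The constants depend on neither $p$ nor $\varepsilon$. The null distribution in the proof has $\mu_P\equiv0$, so learning the whole law costs only a constant factor more than detecting a signal.

### 4.2 Interactions of unbounded order

Fix $1/5\ge e_1\ge e_2\ge\dots>0$, and consider all $P\in\mathscr M$ with $\|\mu_P-\mu_{P,j}\|_{2,P}\le e_j$ for every $j\ge1$. Define the *limiting minimax error* as the infimum of the errors that can be guaranteed with probability $2/3$, uniformly over this class, for all large $p$.

**Corollary 2** (Nonparametric classes). *Let $n=\lfloor p^\kappa\rfloor$, where $\kappa>1$ and $2\kappa$ is not an integer. The limiting minimax error for the law of $\mu_P(W)$ in $d_W$ lies between $e_{\lfloor2\kappa\rfloor}/3$ and $e_{\lfloor2\kappa\rfloor}$. The limiting minimax error for $\mu_P$ in $L^2(P)$ is at least $0.9\,e_{\lfloor\kappa\rfloor}$.*

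A given sample thus reveals the law up to interactions of about twice the order at which it reveals the function.

### 4.3 Sub-Gaussian features with a known law

For light-tailed features, a simpler argument allows arbitrary dependence.

**Theorem 4** (General sub-Gaussian features). *Let $\Phi(W)$ be a random $N\times k$ matrix with known law, whose columns satisfy $\|\langle v,\Phi_a(W)\rangle\|_q\le L\sqrt q\,|v|$ for all $v$ and all $q\ge1$. Let $Z_1,\dots,Z_n$ be independent and identically distributed with mean $\theta\in\mathbb R^N$ and $EZ_1Z_1^\top\preceq\sigma^2I$. If $\varepsilon\in(0,1/2)$ and*
$$n\ge C(k,L,\sigma,\alpha)\,\sqrt N\,\varepsilon^{-2}\log^3(1/\varepsilon),$$
*then the law of $\Phi(W)^\top\theta$ can be estimated to within $\varepsilon$ in $d_W$ with probability at least $1-\alpha$.*

In the setting of Lee et al. (2023), draw an action $A$ uniformly and observe its reward $U$. Then $Z=[E\Phi_A\Phi_A^\top]^{-1}\Phi_AU$ satisfies these conditions. The optimal value is the mean of a 1-Lipschitz function of $\Phi(W)^\top\theta$, so it can be estimated without an exponential factor in $1/\varepsilon$.

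## 5 Illustrations

Let the treatment probability $\pi(W)$ be known and bounded away from zero and one, and let $U$ have a bounded fourth moment. After rescaling, our results apply to
$$Y_1=\frac{AU}{\pi(W)},\qquad Y_2=\frac{(1-A)U}{1-\pi(W)}.$$

**Example 1** (Continued). Apply Theorem 2 to $Y_1-Y_2$, whose regression function is the conditional average treatment effect $b_P$. Only $b_P$ needs to lie in or near $V_D$. The baseline response is unrestricted, and the noise may be heteroscedastic.

**Example 2** (Continued). Apply Corollary 1 to $(Y_1,Y_2)$. The null hypothesis is treated in full, so the two functions may share a law while depending on different covariates in different ways.

**Example 3** (Continued). Relative to treating no one, the largest gain from a possibly randomized rule that treats at most a fraction $c$ of the population is
$$\inf_{t\ge0}\big\{ct+E[b_P(W)-t]_+\big\}.$$
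This is 1-Lipschitz in the law of $b_P(W)$. When $b_P\in V_D$, Theorem 2 therefore gives a simultaneous confidence band of half-width $\varepsilon$ over all $c\in[0,1]$.

The lower bound carries over to each example, with different constants. Set the control response to zero, and draw the treated response as in the proof of Theorem 3.

## 6 Concluding remarks

In the models studied here, the distributions of unknown functions can be compared with the square root of the sample size, in its dependence on $p$, that is needed to estimate the functions. Three limitations should be noted.

1. The threshold $p_0$ in Theorem 2(a) comes from a compactness argument and is not explicit. Part (b) is effective, but its power of $1/\varepsilon$ is not sharp. We have not proved the sharp rate when $\varepsilon$ decreases polynomially in $p$.
2. The test is calibrated by an error bound rather than by a limit distribution. It will be conservative, and we have not studied it numerically.
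3. The examples use a known treatment probability. Observational studies are not covered.

## Appendix A: Gaussian calculus

Write $u\otimes_lv$ for the contraction of $u$ and $v$ along $l$ indices, and $\operatorname{Sym}$ for symmetrization. If $l\ge1$ is less than the order of $u$, then $|u\otimes_lv|\le\|u^{[l]}\|_{\rm op}|v|$. Facts (A1)–(A3) are standard; see Nourdin and Peccati (2012, Chapters 1–2). In them, $u$ and $v$ are symmetric of orders $j$ and $i$.

**(A1)** We have $H_j(x)=E(x+\mathrm iX)^{\otimes j}$ and $EI_j(u)I_i(v)=1\{i=j\}\,j!\langle u,v\rangle$.

**(A2)** The product formula is $I_j(u)I_i(v)=\sum_{l=0}^{i\wedge j}l!\binom jl\binom il\,I_{i+j-2l}(\operatorname{Sym}(u\otimes_lv))$.

**(A3)** For $F=\sum_{j\ge1}I_j(u_j)$, put $\Gamma(F,F')\triangleq\sum_jj^{-1}\langle\nabla I_j(u_j),\nabla F'\rangle$. For polynomials $F'_b$ and smooth Lipschitz $\varphi$,
$$E[F\varphi(F'_1,\dots,F'_k)]=\sum_bE\big[\partial_b\varphi(F'_1,\dots,F'_k)\,\Gamma(F,F'_b)\big].$$
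Moreover, $\Gamma(I_j(u),I_i(v))$ is a linear combination of the terms with $l\ge1$ in (A2), with coefficients depending only on $i,j,l$. Its mean is the covariance of $I_j(u)$ and $I_i(v)$.

**(A4)** Polynomials of degree at most $D$ in Gaussian variables satisfy $\|f\|_8\le C\|f\|_2$. So do elements of $V_D$ under (C). The corresponding $L^3$ bound holds for multilinear polynomials in which the orthonormal basis vectors of some coordinates have been replaced by independent standard normal vectors. The constants depend only on $D,c_0,\pi_0$ (Mossel, O'Donnell and Oleszkiewicz, 2010; O'Donnell, 2014, Chapters 9–11).

**(A5)** If $\varphi$ is 1-Lipschitz on $\mathbb R^k$, its convolution $\varphi_s$ with $N(0,s^2I)$ is 1-Lipschitz and within $s\sqrt k$ of $\varphi$. Its second and third partial derivatives are bounded by $1/s$ and $2/s^2$. Also, $d_W(N(0,\Sigma),N(0,\Sigma'))\le\sqrt k\,\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$.

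## Appendix B: Proofs

### Proofs for Section 2

We begin with two lemmas. The first reveals the Gaussian input in small independent blocks, a device also used by Kane (2011).

**Lemma A.1.** *Let $T,T'$ range over two bounded sequences of systems. If $G(T)-G(T')\to0$ for every closed diagram $G$, then $d_W(\nu_T,\nu_{T'})\to0$.*

*Proof.* Call a finite linear combination of closed diagrams and a constant a *diagram polynomial*. These form an algebra containing $|T|^2$. Let $\mathscr C$ be the class of measurable functions of systems that, on each ball, are limits of diagram polynomials, uniformly over the ball and over the dimension.

Fix an integer $L$. For $x\in\mathbb R^p$, define a system $T^x$ and an operator $\mathsf P$ by
$$T^x_{a,j}=T_{a,j}+(j+1)L^{-1/2}\,T_{a,j+1}\otimes_1x,\qquad(\mathsf PF)(T)=EF(T^X),$$
where $T_{a,D+1}=0$. By Wick's formula, $\mathsf P$ preserves diagram polynomials. Indeed, each vertex carries at most one copy of $X$, so every new edge joins distinct vertices.

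We claim that $\mathsf P$ also preserves the bounded members of $\mathscr C$. Let $F\in\mathscr C$ with $|F|\le1$, and fix a radius $R$ and $\delta>0$. For $|T|\le R$, the system $T^X-T$ is a linear image of $X$ under a map of Hilbert–Schmidt norm at most $DR$. Hence $E\exp(2c|T^X|^2)\le2$ for some $c=c(R,D)>0$. Make three choices.

- Choose a continuous, compactly supported $\chi:[0,\infty)\to[0,1]$ with $E[1-\chi(|T^X|^2)]\le\delta$ for all $|T|\le R$.
- Choose a diagram polynomial $\Pi$ within $\delta$ of $F$ wherever $\chi(|\cdot|^2)\ne0$. By (1), $|\Pi|\le C_\Pi e^{c|\cdot|^2}$ everywhere.
- Choose a polynomial $q$ with $|\chi(y)-q(y)|\le\delta e^{cy}/C_\Pi$ for all $y\ge0$.

The last choice is possible because the functions $q(y)e^{-cy}$ are dense in $C_0[0,\infty)$. To see this, note that a finite signed measure annihilating them has a Laplace transform that vanishes to all orders at $c$, so the measure is zero.

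On the ball of radius $R$, the diagram polynomial $\mathsf P[\Pi\,q(|\cdot|^2)]$ is within $4\delta$ of $\mathsf PF$. This proves the claim.

Now let $\varphi$ be bounded and Lipschitz. The function $F(T)=\varphi(T_{1,0},\dots,T_{k,0})$ lies in $\mathscr C$, and hence so does $\mathsf P^LF$. We have $\mathsf P^LF(T)=E\varphi(f^L)$, where, for independent standard normal $X_1,\dots,X_L$,
$$f^L_a=\sum_jL^{-j/2}\sum_{l_1,\dots,l_j\text{ distinct}}\langle T_{a,j},X_{l_1}\otimes\dots\otimes X_{l_j}\rangle.$$
This is $f_T$ evaluated at $X=L^{-1/2}\sum_lX_l$, with the Hermite terms involving a repeated block removed. By (A1), $E|f^L-f_T|^2\le C|T|^2/L$.

Letting $L\to\infty$ shows that $T\mapsto\int\varphi\,d\nu_T$ lies in $\mathscr C$. Thus $\int\varphi\,d(\nu_T-\nu_{T'})\to0$. Since second moments are bounded, this implies convergence in $d_W$. ∎

The next lemma is an application of the Malliavin–Stein method (Nourdin and Peccati, 2012). It allows a singular covariance.

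**Lemma A.2.** *Let $u,r$ be systems with no constant terms. Suppose that $\|r_{a,j}^{[l]}\|_{\rm op}\le\eta$ for $1\le l<j$, and that $|r_{a,j}\otimes_lu_{b,i}|\le\delta$ for $1\le l\le i\wedge j$. With $\Sigma=\operatorname{Cov}(f_r)$,*
$$d_W\big(\nu_{u+r},\ \nu_u*N(0,\Sigma)\big)\le C(D,k)\,(\eta+\sqrt\delta).$$

*Proof.* A rotation of $\mathbb R^k$ changes the hypotheses only by constant factors, so assume that $\Sigma=\operatorname{diag}(\sigma_a^2)$. Then $|r_{a,j}|\le\sigma_a$.

Each nonconstant term of $\Gamma(f_{r,a},f_{r,b})$ comes from a contraction that leaves a free index on at least one factor. Bounding that factor in operator norm gives
$$\|\Gamma(f_{r,a},f_{r,b})-\Sigma_{ab}\|_2\le C\eta\max(\sigma_a,\sigma_b).$$
We also have $\|\Gamma(f_{r,a},f_{u,b})\|_2\le C\delta$.

Let $\varphi$ be 1-Lipschitz and let $\xi\sim N(0,\Sigma)$ be independent of $X$. Put $h(t)=E\varphi_s(f_u+\sqrt tf_r+\sqrt{1-t}\,\xi)$. By (A3),
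$$h'(t)=\frac12\sum_{a,b}E\Big[\partial_{ab}\varphi_s\cdot\big\{t^{-1/2}\Gamma(f_{r,a},f_{u,b})+\Gamma(f_{r,a},f_{r,b})-\Sigma_{ab}\big\}\Big].$$
The average of $\partial_{ab}\varphi_s$ over $\xi$ is bounded in absolute value by $1/s$. One integration by parts in $\xi$ shows that it is also bounded by $[\sqrt{1-t}\max(\sigma_a,\sigma_b)]^{-1}$. Terms with $\sigma_a=\sigma_b=0$ vanish. Hence $|h(1)-h(0)|\le C(\delta/s+\eta)$. Use (A5) with $s=\sqrt\delta$. ∎

*Proof of Theorem 1.* Consider two sequences of systems $T,T'$ of norm at most $B$ such that
$$\limsup|G(T)-G(T')|\le\eta^{|G|}\quad\text{for every }G\in\mathscr G.\tag{A.1}$$
It suffices to show that $\limsup d_W(\nu_T,\nu_{T'})\le C(D,k)\eta$ along a subsequence. Indeed, if the theorem failed with constant $C+1$ for every $m_*$, the counterexamples would form such sequences.

Let $\psi(x)=(x-\eta^2)_+$. An *anchor* is one of the matrices $\psi(\mathsf M_{a,j,l})$, viewed as a tensor of order $2l$. Its norm is at most $B^2$. From now on, vertices of diagrams may also hold anchors. A diagram is *anchored* if each of its connected components contains an anchor. Pass to a subsequence along which the values of all closed diagrams converge for both systems. This is possible by (1), as there are countably many diagrams.

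*Step 1: closed anchored diagrams have the same limits for $T$ and $T'$.*

It is enough to treat connected diagrams. Suppose first that there is exactly one anchor $\psi(\mathsf M)$. The diagram is then a template $\Theta$ with that anchor in its slot. Its value is $\langle\psi(\mathsf M),\mathsf K\rangle$, where the matrix $\mathsf K$ is the value of the rest of the diagram.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\mathsf M$, and define the signed measure
$$\rho=\sum_i\lambda_i(v_i^\top\mathsf Kv_i)\,\delta_{\lambda_i}.$$
It is supported on $[0,B^2]$, and its total variation is at most $B^2|\mathsf K|$, which is bounded by (1). Moreover,
$$\int x^{q-1}d\rho=\Theta[q](T),\qquad\int\frac{\psi(x)}x\,d\rho=\langle\psi(\mathsf M),\mathsf K\rangle.$$
Define $\rho'$ likewise, and let $\rho_\infty$ be any weak limit point of $\rho-\rho'$. By (A.1), $\int x^{q-1}d\rho_\infty=O(\eta^{2q})$ as $q\to\infty$.

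The Stieltjes transform of $\rho_\infty$ therefore extends analytically to $|z|>\eta^2$. By the inversion formula, $\rho_\infty$ vanishes on $(\eta^2,\infty)$. The function $\psi(x)/x$ is continuous and vanishes on $[0,\eta^2]$, so the two limits agree.

If there are several anchors, approximate $\psi(x)/x$ within $\delta$ on $[0,B^2]$ by a polynomial $Q$. Then $|\psi(\mathsf M)-\mathsf MQ(\mathsf M)|\le\delta B^2$. Make this replacement for all anchors but one. The result is a linear combination of connected diagrams with one anchor, and by (1) the error is $O(\delta)$. Let $\delta\to0$.

*Step 2: a splitting common to both systems.*

On formal linear combinations of diagrams with $j$ free legs, use the semi-inner product $\lim\langle G(T),G'(T)\rangle$. Let $\mathcal H_j$ be the resulting Hilbert space, and let $\mathcal A_j$ be the closed span of the anchored diagrams.

Permutations of legs act isometrically and preserve $\mathcal A_j$. By the Cauchy–Schwarz inequality, tensor products and contractions extend continuously to these spaces. They have two closure properties:

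- a tensor product or contraction of two anchored elements is anchored;
- a contraction of $T_{a,j}$ with an anchored element along at least one leg is anchored.

For $j\ge1$, let $g_{a,j}$ be the orthogonal projection of $T_{a,j}$ onto $\mathcal A_j$. It is symmetric. We claim that
$$(T_{a,j}-g_{a,j})\otimes_lw=0\quad\text{for all }w\in\mathcal A_i,\ 1\le l\le i\wedge j.\tag{A.2}$$
Call the left side $z$. It is anchored, by the closure properties. Contract $z$ with a second copy of $w$ along the $i-l$ legs that $z$ inherited from $w$, and call the result $z'$. Then $z'\in\mathcal A_j$ and $|z|^2=\langle T_{a,j}-g_{a,j},z'\rangle=0$. This proves (A.2).

Fix $\delta\in(0,1)$. For each $(a,j)$ with $j\ge1$, choose a symmetric finite combination of anchored diagrams within $\delta$ of $g_{a,j}$. Evaluating these same combinations at $T$ and at $T'$ gives systems $u$ and $u'$. Put $r_{a,j}=T_{a,j}-u_{a,j}$ and $r'_{a,j}=T'_{a,j}-u'_{a,j}$. All four systems are given zero constant terms.

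Below, constants in $O(\cdot)$ may depend on $B$ but not on $\delta$. By (A.2), eventually along the sequence,
$$|u|=O(1),\qquad|r_{a,j}\otimes_lu_{b,i}|=O(\delta),\qquad\big|\psi(\mathsf M_{a,j,l})\,r_{a,j}^{[l]}\big|=O(\delta)\tag{A.3}$$
for all admissible indices with $l\ge1$. The squares of these three quantities are finite combinations of closed anchored diagrams. By Step 1, (A.3) also holds for the primed systems.

*Step 3: the remainders have small singular values.*

Write $\mathsf T,\mathsf R$ for $T_{a,j}^{[l]},r_{a,j}^{[l]}$, so that $\mathsf M=\mathsf T\mathsf T^\top$. By (A.3), $\mathsf T^\top\mathsf R=\mathsf R^\top\mathsf R+O(\delta)$. Since $\mathsf M\preceq\eta^2I+\psi(\mathsf M)$, (A.3) also gives
$$\|\mathsf T^\top\mathsf R\|_{\rm op}^2=\|\mathsf R^\top\mathsf M\mathsf R\|_{\rm op}\le\eta^2\|\mathsf R\|_{\rm op}^2+O(\delta).$$
Therefore $\|\mathsf R\|_{\rm op}^2\le\eta\|\mathsf R\|_{\rm op}+O(\sqrt\delta)$, and $\|\mathsf R\|_{\rm op}\le2\eta$ when $\delta$ is small. The same holds for $r'$.

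*Step 4: comparison of the laws.*

By Lemma A.2, $\nu_{u+r}$ is within $C\eta+O(\sqrt\delta)$ of $\nu_u*N(0,\Sigma)$, where $\Sigma=\operatorname{Cov}(f_r)$. The same holds with primes.

A closed diagram without anchors, evaluated at $u$, is a combination of closed anchored diagrams evaluated at $T$. Step 1 and Lemma A.1 thus give $d_W(\nu_u,\nu_{u'})\to0$.

The difference $\langle r_{a,j},r_{b,j}\rangle-\langle T_{a,j},T_{b,j}\rangle$ is also such a combination. Step 1 and (A.1) give $\limsup\|\Sigma-\Sigma'\|_{\rm op}\le C\eta^2$. By (A5), the two normal laws are eventually within $C\eta$.

Finally, by (A.1) the constant terms of $T$ and $T'$ differ by at most $\sqrt k\,\eta$ in the limit. Combining these bounds and letting $\delta\to0$ completes the proof. ∎

### Proofs for Section 3

*Proof of Lemma 1.* Write $Z_i=T+E_i$ and expand at each vertex. This gives $\hat G_n-G(T)=\sum_{\mathcal S}U_{\mathcal S}$, where $\mathcal S$ ranges over the nonempty sets of vertices that receive a noise term.

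Let $s=|\mathcal S|$. The term $U_{\mathcal S}$ is a completely degenerate $U$-statistic with kernel $\langle\bar c,E_1\otimes\dots\otimes E_s\rangle$, where $\bar c$ is the average of a coefficient array $c$ over permutations of its $s$ arguments. Hence
$$EU_{\mathcal S}^2\le\binom ns^{-1}B^s|\bar c|^2.$$

The array $c$ is a product of one identity matrix for each of the $e(\mathcal S)$ edges inside $\mathcal S$ and the value of the diagram on the other vertices. By (1),
$$|\bar c|^2\le|c|^2\le p^{e(\mathcal S)}B^{2(m-s)}.$$
Since $G$ is connected, $2e(\mathcal S)\le Ds-1$ unless $\mathcal S$ contains every vertex and every vertex has order $D$. Outside that case, $EU_{\mathcal S}^2=O(p^{-1/2})$, uniformly over the permitted $n$.

In the remaining case, $B^s$ may be replaced by $\sigma^{2m}$, and $m!|\bar c|^2=\sum_\pi\langle c,\pi c\rangle$, with the sum over permutations of the vertices. Each summand is at most the number of labelings of the legs by $\{1,\dots,p\}$ that are constant on the edges of both $G$ and $\pi G$. This number is $p^{mD/2}$ if $\pi$ preserves the pairing of the numbered legs, and at most $p^{mD/2-1}$ otherwise.

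By connectedness, a permutation preserving the pairing is determined by the image of one vertex. There are therefore at most $m$ of them, and
$$EU_{\mathcal S}^2\le(1+o(1))\,m\,(\sigma^2p^{D/2}/n)^m\le(1+o(1))\,m\eta^{2m}.$$
The triangle inequality in $L^2$ finishes the proof. ∎

The next two lemmas solve the idealized problem (Z).

**Lemma A.3.** *Under (Z), suppose that $n\ge\sigma^2p^{D/2}/\eta^2$ and $p\ge p_0(\eta,B,\sigma,D,k)$. For a suitable $\bar m$, the estimator (2) satisfies $E\,d_W(\nu_{\hat T},\nu_T)\le C(D,k)\eta$.*

*Proof.* Take $\bar m\ge2$ to be at least $m_*(2^i\eta,B,D,k)$ for every $i\ge0$ with $2^i\eta\le B$. Put $\Delta=\Delta(T)$. Every diagram used in (2) satisfies $|G(\hat T)-G(T)|\le(2\Delta)^{|G|}$.

Let $\eta'$ be the smallest number $2^i\eta$, $i\ge0$, that is at least $2\Delta$. Then
$$d_W(\nu_{\hat T},\nu_T)\le C\eta'\le C(\eta+4\Delta).$$
The first inequality is Theorem 1 if $\eta'\le B$, and it follows from (A1) otherwise. By Lemma 1 and Chebyshev's inequality, for $x\ge2$,
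$$\Pr(\Delta>x\eta)\le\sum_{m\ge1}(m+Dk^2)\,2m\,x^{-2m}\le Cx^{-2}.$$
Hence $E\Delta\le C\eta$. ∎

**Lemma A.4.** *Let $D\ge0$, and let $K\ge2$ be an upper bound for $k$, $B$, $1/\eta$ and $\log p$. Under (Z), $p^{D/2}K^{C(D)}$ observations suffice to construct $\hat\nu$ with $E\,d_W(\hat\nu,\nu_T)\le\eta$. Constructing $\hat\nu$ and drawing from it take a number of operations polynomial in $p^D$ and $K$.*

*Proof.* Call a quantity *polynomial* if it is at most $K^{C(D)}$. We may ignore an event of sufficiently small inverse polynomial probability. Indeed, projecting the output onto a ball of radius $R$ adds at most $E|f_T|^2/R$ to the error and bounds the error by $R+E|f_T|$.

We use induction on $D$. For $D=0$, take the point mass at the sample mean. Now let $D\ge1$, and let $\gamma$ be an inverse polynomial quantity to be fixed in Step 2.

*Step 1: finding factors of low order.*

We maintain a list, initially empty, of symmetric tensors $v$ with $|v|\le1$ and orders $1\le l\le D/2$. On symmetric tensors of order $D$, define
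$$\mathsf C_vu=v\otimes_lu,\qquad\mathsf L=\sum_v\mathsf C_v^*\mathsf C_v,\qquad r_a=(I+\mathsf L)^{-1}T_{a,D}.$$
The potential $\sum_a\langle T_{a,D},r_a\rangle$ lies in $[0,B^2]$. By the Woodbury identity and $\|\mathsf C_v\|_{\rm op}\le1$, adding $v$ to the list lowers it by at least $\sum_a|\mathsf C_vr_a|^2/2$.

We describe a search that, for given $a$ and $l\le D/2$, either finds $v$ with $|\mathsf C_vr_a|^2\ge\gamma^2/6$ or certifies that $\|r_a^{[l]}\|_{\rm op}\le\gamma$. It is a noisy power method (Hardt and Price, 2014).

Put $\mathsf R=r_a^{[l]}$ and $d=p^l$. Start from a uniformly random unit vector $v_0\in\mathbb R^d$. At step $t$, apply $(I+\mathsf L)^{-1}$ to the means of two fresh batches of size $m$ to obtain independent unbiased estimates $\hat{\mathsf R}_1,\hat{\mathsf R}_2$. Set
$$y_t=\hat{\mathsf R}_2\hat{\mathsf R}_1^\top v_t,\qquad v_{t+1}=y_t/|y_t|.$$
Given the past, $\epsilon_t=y_t-\mathsf R\mathsf R^\top v_t$ is centered. When $m\ge p^{D/2}$, its covariance is at most
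$$\Big(\frac{2B^3}m+\frac{B^2p^{D-l}}{m^2}\Big)I\preceq\frac{3K^3p^{D/2}}{md}\,I.$$

Let $(\lambda,w)$ be a top eigenpair of $\mathsf R\mathsf R^\top$. Let $\beta$ be inverse polynomial and put $t_*=\lceil2\log(\sqrt d/\beta)\rceil+1$. If $m/p^{D/2}$ is a large enough polynomial, then with probability $1-O(\beta)$,
$$|\langle v_0,w\rangle|\ge\frac\beta{\sqrt d},\qquad|\epsilon_t|\le\frac{\gamma^2}{100},\qquad|\langle\epsilon_t,w\rangle|\le\frac{\gamma^2\beta}{100\sqrt d}\quad(t\le t_*).$$

Suppose that $\lambda>\gamma^2$. As long as $|\mathsf R\mathsf R^\top v_t|\le\lambda/2$, the overlap $|\langle v_t,w\rangle|$ grows at each step by a factor of at least $0.99/0.51>1.9$. This cannot continue for $t_*$ steps. Hence some $t\le t_*$ has
$$|\mathsf R^\top v_t|^2\ge|\mathsf R\mathsf R^\top v_t|^2/\lambda>\gamma^2/4.$$
The search returns $\operatorname{Sym}(v_t)$ at the first $t\le t_*$ with $\langle v_t,y_t\rangle\ge\gamma^2/5$, and issues the certificate if there is no such $t$. On the event above, either output is correct.

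We add each tensor found to the list and repeat. After at most $12B^2/\gamma^2$ additions, all searches issue certificates. By symmetry, $\|r_a^{[l]}\|_{\rm op}\le\gamma$ then holds for all $a$ and all $1\le l<D$. The number of searches is bounded by a polynomial that does not depend on $\beta$, so the total failure probability can be made as small as required.

*Step 2: replacing the remainder.*

Put $g_a=T_{a,D}-r_a=\mathsf Lr_a$, $F=(I_D(r_a))_a$ and $h=f_T-F$. For $t\in[0,1]$, define
$$(\Sigma_t)_{ab}=D!\big\{\langle T_{a,D},T_{b,D}\rangle-\langle g_a+tr_a,\,g_b+tr_b\rangle\big\}.$$
This matrix is positive semidefinite, because $(\mathsf L+tI)(I+\mathsf L)^{-1}$ has norm at most one. Also $\Sigma_1=0$. Let $\xi_t\sim N(0,\Sigma_t)$ be independent of $X$. By (A3),
$$\frac d{dt}E\varphi_s(h+tF+\xi_t)=\sum_{a,b}E\Big[\partial_{ab}\varphi_s\cdot\big\{\Gamma(F_a,h_b+tF_b)-E\Gamma(F_a,h_b+tF_b)\big\}\Big].$$
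Every term in the braces contracts $r_a$ along fewer than $D$ indices, so the expression in braces has $L^2$ norm at most $CB\gamma$. Thus $\nu_T$ is within $C(s\sqrt k+k^2B\gamma/s)$ of the law of $h+\xi_0$. Choose $s$ and then $\gamma$ to make this at most $\eta/8$.

The entries of $\Sigma_0$ are known bilinear forms in the tensors $T_{a,D}$, of norm at most $D!$. Two fresh batch means estimate each entry with mean squared error at most $C(B^3/m+B^2p^D/m^2)$. After projection onto the positive semidefinite matrices, (A5) gives the law of $\xi_0$ to accuracy $\eta/8$.

*Step 3: reducing the degree.*

We have $g_a=\sum_v\operatorname{Sym}(v\otimes\mathsf C_vr_a)$. By (A2), with the orders of the integrals suppressed,
$$h_a=h_a^0+\sum_vI(v)\,I(\mathsf C_vr_a),$$
where $h_a^0$ has degree at most $D-1$.

The variables $h_a^0$, $I(v)$ and $I(\mathsf C_vr_a)$ form a polynomial map of degree at most $D-1$ with polynomially many coordinates. Its system is a known affine function of $T$, with polynomial norm. Applying that affine function to fresh observations gives an instance of (Z) of degree $D-1$. By induction, the joint law of these variables can be estimated to any inverse polynomial accuracy.

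Finally, truncate each factor in the products at a large polynomial level. By (A4), this changes $h$ by at most $\eta/8$ in $L^1$. It also makes $h$ a Lipschitz function of the variables above, with a polynomial constant. Push the estimated joint law through this function and convolve with the estimated law of $\xi_0$.

All steps use polynomially many batches and linear algebra on arrays with $O(p^D)$ entries. ∎

*Proof of Theorem 2.* We reduce to (Z), and then apply Lemma A.3 for part (a) and Lemma A.4 for part (b), with $\eta$ a small constant multiple of $\varepsilon$. Markov's inequality converts their bounds into bounds in probability.

Split the sample into three parts of equal size. Constants may depend on $D,k,c_0,\pi_0,\alpha$. Put $\delta=C\sqrt{p/n}$. Because $D\ge2$, either sample size condition allows us to make $\delta$ as small a multiple of $\varepsilon$ as we wish.

*Case (G).* Let $W\sim N(m,\Sigma)$. Compute the sample mean $\hat m$ and covariance $\hat\Sigma$ from the first part, and put
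$$\mathsf A=\hat\Sigma^{-1/2},\qquad e=\mathsf A(m-\hat m),\qquad\mathsf S=(\mathsf A\Sigma\mathsf A)^{1/2}.$$
By the standard bound for Gaussian sample covariances (Vershynin, 2018, Section 4.7), $|e|+\|\mathsf S-I\|_{\rm op}\le\delta$ with probability at least $1-\alpha/4$. Condition on such a first part. The vector $X=\mathsf S^{-1}\mathsf A(W-m)$ is standard normal, and $\nu_P=\nu_{T^0}$ with $T^0_{a,j}=E[Y_aH_j(X)]/j!$.

Group the other observations into triples $(O,O',O'')$. For each triple, set
$$\zeta=\mathsf A(W-\hat m)+\mathrm i\,\mathsf A(W'-W'')/\sqrt2,\qquad Z_{a,j}=Y_a\operatorname{Re}(\zeta^{\otimes j})/j!.$$
Here $\zeta=e+\mathsf S(X+\mathrm i\tilde X)$, where $\tilde X$ is standard normal and independent of $(X,Y)$. By (A1),
$$T_{a,j}\triangleq EZ_{a,j}=\sum_{l\le j}\frac{\operatorname{Sym}\big(\mathsf S^{\otimes l}T^0_{a,l}\otimes e^{\otimes(j-l)}\big)}{(j-l)!}.$$
Hence $|T-T^0|\le C\delta$ and $d_W(\nu_T,\nu_P)\le C\delta$.

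For symmetric $u$ of order $j$, Wick's formula gives $E|\langle u,(X+\mathrm i\tilde X)^{\otimes j}\rangle|^2=2^jj!|u|^2$. Expanding $\zeta^{\otimes j}$ and using (A4), we obtain $\|\langle u,\zeta^{\otimes j}\rangle\|_4\le C|u|$. The Cauchy–Schwarz inequality and $E|Y|^4\le1$ now give $\operatorname{Cov}(Z)\preceq CI$. So (Z) holds with constant $B$ and $\sigma$.

*Case (C).* The reduction has three steps.

*Estimating the margins.* Project the empirical margins from the first part onto the probability vectors with entries at least $\pi_0$, and let $Q$ be their product. The expected total squared error of the margins is $O(p/n)$. Since $1+\chi^2$ is multiplicative over coordinates, $\chi^2(P_W,Q)\le\delta^2$ with probability at least $1-\alpha/4$. Condition on such a first part.

For each $i$, choose a $Q$-orthonormal basis $\phi_i=(\phi_{i,1},\dots,\phi_{i,c_0})$ of the centered functions of $W_i$. Products over at most $D$ distinct coordinates form a $Q$-orthonormal basis $\Phi$ of $V_D$. Set $\theta=E_P[\Phi(W)Y^\top]$ and $f=\theta^\top\Phi$.

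For $g,h\in V_D$, the Cauchy–Schwarz inequality and (A4) give
$$|E_Pgh-E_Qgh|\le C\delta\|g\|_{2,Q}\|h\|_{2,Q},\qquad\|h\|_{4,P}\le C\|h\|_{2,Q}.$$
The second bound shows that $|\theta|\le C$ and $\operatorname{Cov}_P(\Phi Y^\top)\preceq CI$. The first gives $\|\mu_{P,D}\|_{2,Q}\le C$. Since $E_Q[fh]=E_P[\mu_{P,D}h]$ for all $h\in V_D$, it also gives $\|f-\mu_{P,D}\|_{2,Q}\le C\delta$.

For 1-Lipschitz $\varphi$ with $\varphi(0)=0$, we have $|(E_P-E_Q)\varphi(\mu_{P,D})|\le\delta\|\mu_{P,D}\|_{2,Q}$. The law of $f$ under $Q$ is therefore within $C\delta$ of $\nu_P$.

*Finding the influential coordinates.* Let $\iota_i$ be the squared norm of the part of $\theta$ that involves coordinate $i$, so that $\sum_i\iota_i\le C$. Estimate $\iota_i$ by the inner product $\hat\iota_i$ of two independent sample means from the second part. This estimator is unbiased, with variance at most $C(\iota_i/n+p^{D-1}/n^2)$. Since $n\ge p^{D/2}$, we get $\sum_iE\hat\iota_i^2\le C$.

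Let $\tau=(\varepsilon/C)^6$ and $J=\{i:\hat\iota_i\ge\tau/2\}$. Then $E|J|\le C/\tau^2$. At most $C/\tau$ coordinates have $\iota_i>\tau$. By Chebyshev's inequality, the probability that $J$ misses one of them is at most $C\tau^{-3}n^{-2/D}$, which is small in both (a) and (b). So, with probability at least $1-\alpha/4$, we have $|J|\le C/\tau^2$ and $\iota_i\le\tau$ for all $i\notin J$. Condition on such a second part.

*Passing to Gaussian inputs.* Following Mossel et al. (2010), replace the vectors $\phi_i(W_i)$, $i\notin J$, by independent standard normal vectors, one at a time. The first two moments match. By Taylor's theorem and (A4), the $i$th replacement changes $E\varphi_s(f)$ by at most $Cs^{-2}\iota_i^{3/2}$. The law of $f$ thus moves by at most $C(s+s^{-2}\sqrt\tau)$, which is $C\tau^{1/6}$ for $s=\tau^{1/6}$.

The resulting law is the $Q$-mixture over $w_J$ of laws $\nu_{T(w_J)}$, where each $T(w_J)$ is a system on $\mathbb R^{c_0p}$. The map $\theta\mapsto T(w_J)$ is known and linear, with norm at most $C(1+|J|)^{D/2}$. Its order-$D$ part involves no coordinate in $J$ and has norm at most one.

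Apply this map to $\Phi(W)Y^\top$ for the observations in the third part. Condition (Z) then holds with $B=C(1+|J|)^D$ and with $\sigma$ a constant that does not depend on $\varepsilon$. Estimate each $\nu_{T(w_J)}$ and form the same mixture. By convexity of $d_W$, its expected error is at most $C\eta$.

In (a), the size of $B$ affects only $p_0$. In (b), $B$ is polynomial in $1/\varepsilon$, and a draw from the mixture requires the algorithm for only one value of $w_J$. ∎

*Proof of Corollary 1.* With probability at least $1-\alpha$, each margin of $\hat\nu_n$ is within $\varepsilon/5$ of the corresponding margin of $\nu_P$. On this event, $|\psi_n-\Psi(P)|\le e_0+2\varepsilon/5$. ∎

### Proofs for Section 4

*Proof of Theorem 3.* We use the Gaussian prior familiar from detection problems. Let $\zeta_1,\dots,\zeta_p$ be the whitened coordinates of $W$ under (G), or its standardized coordinates under (C). Let $\Phi(W)$ list the $N=\binom pD$ products of $D$ distinct $\zeta_i$. These are orthonormal elements of $V_D$ and are orthogonal to $V_{D-1}$.

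The function $v=|\Phi|^2/N$ has mean one. Its variance is $O(1/p)$, because only a fraction $O(1/p)$ of pairs of products share a coordinate.

Let $\tau\le1/5$, draw $\theta\sim N(0,\tau^2I/N)$, and put $f=\langle\theta,\Phi\rangle$. Under this prior,
$$E\|f\|_1=\tau\sqrt{2/\pi}\,E\sqrt v,\qquad E\|f\|_2^2=\tau^2,\qquad E\|f\|_4^4=3\tau^4Ev^2.$$
By (A4) these norms are Lipschitz in $\theta$, so their variances are $O(\tau^2/N)$. With prior probability tending to one,
$$\|f\|_1\ge3\tau/4,\qquad\|f\|_2=(1+o(1))\tau,\qquad\|f\|_4\le1.4\,\tau.\tag{A.4}$$

Set all coordinates of $Y$ except the first to zero. Define
$$P_\theta:\ Y_1\mid W\sim N\big(f(W),\tfrac14\big),\qquad P_*:\ Y_1\mid W\sim N\big(0,\tfrac14+\tau^2v(W)\big).$$
For large $p$, $P_*$ belongs to $\mathscr M_D$ and has regression function zero. On (A.4), $P_\theta\in\mathscr M_D$, and when $k=2$ we have $\Psi(P_\theta)=\|f\|_1\ge3\tau/4$.

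(a) Given the covariates, the outcomes are centered and jointly normal both under $P_*$ and under the prior mixture, with the same variances. After standardization, their covariance matrices are $I$ and $I+\mathsf E$, where $\mathsf E$ has zero diagonal and
$$|\mathsf E_{ij}|\le4\tau^2|\langle\Phi(W_i),\Phi(W_j)\rangle|/N.$$
Here $i$ and $j$ index observations. It follows that $E|\mathsf E|^2\le16\tau^4n^2/N$.

The conditional total variation distance is at most $2|\mathsf E|$. This is trivial when $|\mathsf E|>1/2$. Otherwise it follows from Pinsker's inequality, since the Kullback–Leibler divergence is at most $|\mathsf E|^2/2$. The unconditional distance is thus at most $8\tau^2n/\sqrt N$. Take $\tau=4\varepsilon/3$.

(b) Take $\tau=1/5$. Given the data, the component of $\theta$ orthogonal to the $n$ observed feature vectors is still centered normal, with variance $\tau^2/N$ in each of at least $N-n$ directions. With probability tending to one, its distance from any data-dependent point is at least $(1-o(1))\tau$. Combine this with (A.4). ∎

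*Proof of Corollary 2.* Let $D=\lfloor2\kappa\rfloor\ge2$. Since $n/p^{D/2}\to\infty$, Theorem 2(a) gives error at most $e_D+\varepsilon$ for every fixed $\varepsilon$.

For the lower bound, use the preceding construction with degree $D+1$ and $\tau=e_D/1.1$. On (A.4), $P_\theta$ belongs to the class, and so does $P_*$. The total variation distance tends to zero, while the two laws are at distance at least $3\tau/4>2e_D/3$.

For the function itself, use the argument for part (b) with degree $\lfloor\kappa\rfloor+1$ and $\tau=e_{\lfloor\kappa\rfloor}/1.1$. ∎

*Proof of Theorem 4.* Put $f=\Phi(W)^\top\theta$, with law $\nu$. Let $m=n/2$, and use an independent Poisson$(m)$ number $n'$ of observations. We analyze the procedure as if they were always available, which costs probability at most $\Pr(n'>n)\le e^{-cn}$. For $t\in\mathbb R^k$, set
$$\hat\chi(t)=\int\prod_{i\le n'}\big[1+\mathrm i\langle Z_i,\Phi(w)t\rangle/m\big]\,dP(w).$$
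Let $W'$ be an independent copy of $W$, with corresponding $f'$, and put $\Xi=\Phi(W)^\top E[Z_1Z_1^\top]\Phi(W')$. The Poisson product formula gives
$$E\hat\chi(t)=Ee^{\mathrm it\cdot f},\qquad E\hat\chi(t)\overline{\hat\chi(t')}=E\exp\big(\mathrm it\cdot f-\mathrm it'\cdot f'+t^\top\Xi t'/m\big).\tag{A.5}$$
Interchanging the integrals is valid when $|t|^2/m$ and $|t'|^2/m$ are below a small constant, since $Ee^{c|\Phi(W)|^2}<\infty$ for some $c=c(k,L)>0$. Conditioning on $W'$ and applying the sub-Gaussian bound twice gives $\|\,|\Xi|\,\|_r\le Cr\sqrt N$ for $r\ge2$.

Fix an even Schwartz function $K$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Then $|\nabla^jK(x)|\le C^{j+1}(1+|x|)^{-k-3}$. Write $K_\omega(x)=\omega^kK(\omega x)$. Let $\Omega$ be a power of two of order $C/\varepsilon$, and let $\omega$ range over $1,2,4,\dots,2\Omega$.

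Fourier inversion of $\hat K(t/\omega)\hat\chi(t)$ gives an unbiased estimator $\hat g_\omega$ of $\nu*K_\omega$. Let $q=k+1+\log\Omega$, with conjugate exponent $q'$. Expanding the exponential in (A.5) and using Hölder's inequality,
$$\begin{aligned}\operatorname{Var}\hat g_\omega(x)&=\sum_{j\ge1}\frac{E\big\langle\nabla^jK_\omega(f-x),\ \Xi^{\otimes j}\nabla^jK_\omega(f'-x)\big\rangle}{j!\,m^j}\\&\le\sum_{j\ge1}\Big(\frac{Cq\sqrt N}n\Big)^j\big\|\nabla^jK_\omega(f-x)\big\|_{q'}^2.\end{aligned}$$
Next apply Hölder's inequality in $x$ against the weight $(1+|x|)^{-1}$, and use $1+|x|\le(1+|f|)(1+|f-x|)$. This gives
$$\int(1+|x|)\,\big\|\nabla^jK_\omega(f-x)\big\|_{q'}\,dx\le(C\omega)^j\omega^{k/q}\le(C'\omega)^j.$$
For probability measures $\nu'$ with finite mean, define
$$\mathsf D(\nu')=\sum_\omega\omega^{-1}\int(1+|x|)\,|\hat g_\omega-\nu'*K_\omega|\,dx.$$
Under the stated sample size, summing the geometric series yields
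$$E\mathsf D(\nu)\le C\log\Omega\,\big(q\sqrt N/n\big)^{1/2}\le1/\Omega.$$

Finally, a 1-Lipschitz $\varphi$ with $\varphi(0)=0$ is within $C/\Omega$ of
$$\varphi*K_\Omega=\varphi*K_1+\sum_{2\le\omega\le\Omega}\big[\varphi*(K_\omega-K_{\omega/2})\big]*K_{2\omega},$$
and each bracket is bounded by $C/\omega$. Hence $d_W(\nu',\nu)\le C\{1/\Omega+\mathsf D(\nu')+\mathsf D(\nu)\}$. Choose $\hat\nu$ to minimize $\mathsf D$ to within $1/\Omega$, and apply Markov's inequality. ∎
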